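# Sharp Limits on Convexity Preservation by Simultaneous Perturbation Hessian Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when the mean of a Hessian estimator with a fixed perturbation size is positive semidefinite for every cost on $\mathbb R^N$ whose Hessian lies between $I$ and $\kappa I$. For the three-simulation estimator of Bhatnagar and Prashanth with symmetric Bernoulli perturbations, this holds exactly up to a threshold $\kappa=1+4\sqrt{\pi/N}+O(N^{-3/4})$. We then consider all non-adaptive estimators that are linear in the cost values and unbiased on quadratics. For every $N\ge2$ and $\kappa>1$, we determine up to absolute constants the logarithm of the number of distinct points that such an estimator must be able to sample. For $\kappa\ge2$, this number is $(N\kappa)^{\Theta(N)}$. A balanced three-simulation estimator attains the bound. For fixed $\kappa$, so does the estimator of Bhatnagar and Prashanth with a different perturbation law.

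**Keywords** Newton algorithms · Simultaneous perturbation · Hessian estimate · Convexity preservation · Lower bounds · Gaussian concentration

## 1 Introduction

In simulation optimization, derivatives of a cost usually have to be inferred from cost values. The scheme of Kiefer and Wolfowitz [1] does this one coordinate at a time. Spall's simultaneous perturbation method [2] moves all $N$ coordinates at random and needs two simulations per gradient estimate. Symmetric Bernoulli perturbations are the usual choice, and they have an asymptotic optimality property for the gradient scheme [3].

The idea was carried over to Hessians in [4], with four simulations, and in [5], with one to four. Bhatnagar and Prashanth [6] introduced a balanced three-simulation estimator and built two Newton algorithms on it, both run with a fixed perturbation size $\delta$. Later work includes random directions estimators [7], deterministic perturbation cycles [8], estimators with bias of higher order [9] and generalized simplex Hessians [10]. These estimators are justified by Taylor expansion: for a given smooth cost, the bias vanishes as $\delta\to0$.

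A Newton algorithm also needs a positive definite matrix, and the algorithms in [6] project their estimates to obtain one. For a strongly convex cost, one might expect the projection to become unnecessary once the noise has been averaged out. This is true of the Gaussian smoothed functional estimator [11, 12], whose mean is an average of true Hessians. It can fail for rules that use finitely many points. Aguilera and Morin [13, Example 2.4] give a convex function on the plane whose standard finite-difference Hessian is indefinite. A related obstruction for difference schemes of positive type goes back to Motzkin and Wasow [14]. We know of no earlier bound on how many points a Hessian estimator needs to preserve convexity, as a function of dimension and conditioning.

In this paper we consider costs with $I\preceq\nabla^2J\preceq\kappa I$ and prove three results.

* With Bernoulli perturbations, the mean of the estimator in [6] is positive semidefinite for all such costs exactly up to a threshold $\kappa=1+4\sqrt{\pi/N}+O(N^{-3/4})$. Unequal sizes for its two perturbations, allowed in [6, Remark 3.3], can raise the threshold to $1+\Theta(N^{-1/4})$ and no further (Theorem 4.1).
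* Among non-adaptive linear estimators that are unbiased on quadratics, let $M^*(N,\kappa)$ be the least number of possible sample points that permits this guarantee. For all $N\ge2$ and $\kappa>1$,
$$
\log M^*(N,\kappa)\asymp \log N+k\log(2+k\kappa),\qquad k:=N\Big(\frac{\kappa-1}{\kappa+1}\Big)^2,
\tag{1}
$$
and three simulations per update suffice to attain this order (Theorem 4.3). In particular, no perturbation law with a bounded number of values per coordinate works in all dimensions, for any fixed $\kappa>1$.
* For fixed $\kappa$, the estimator of [6] attains the order in (1) with a discretized log-uniform law that satisfies the perturbation assumption of [6] (Theorem 4.4).

These are worst-case statements at a given $\delta$. The costs that cause failure depend on $\delta$, so there is no conflict with consistency as $\delta\to0$ for a fixed cost.

The main work is the lower bound in (1). It combines a Gaussian projection with an extension theorem, in the spirit of Johnson and Lindenstrauss [15]. A union bound would give only $M^*\ge e^{ck}$. To gain the logarithm in the exponent, we show that a Gaussian linear functional on $M$ points becomes $O(\sqrt{\log M/\log\log M})$-Lipschitz once a small random set is deleted. The same order appears in a recent theorem of Spalding-Jamieson [16] on the average distortion of embeddings into the line. We need control of all distance scales together, with a small deletion probability for every point, and we give a full proof. Its use of concentration and local growth is inspired by [17, 18], and the selection of a scale of slow growth by [19].

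Section 2 sets up the problem and Sect. 3 describes two estimators. The bounds are proved in Sect. 4. Section 5 gives an example of the effect on the mean Newton dynamics, and Sect. 6 concludes.

## 2 The Framework

Throughout, $N\ge2$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Definiteness of a matrix refers to its symmetric part. We write $[f]$ for the Lipschitz constant of $\nabla f$. For $\kappa>1$, let
$$
\mathcal F_\kappa:=\{J\in C^2(\mathbb R^N): I\preceq\nabla^2J\preceq\kappa I\},\qquad \varepsilon:=\frac{\kappa-1}{\kappa+1},
$$
so that $k=N\varepsilon^2$ in (1).

We consider estimators that sample a few points, independently of the cost, and return a linear combination of the cost values with matrix coefficients. Averaging such estimates at a fixed parameter yields their mean, which is unaffected by zero-mean simulation noise. We therefore study the mean directly. The substitution $f(x)=\delta^{-2}J(\theta+\delta x)$ preserves $\mathcal F_\kappa$, so we may take $\theta=0$ and $\delta=1$.

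**Definition 2.1** A *rule* is a map $\mathcal Hf=\int f\,dW$, where $W$ is a finite, compactly supported, $\mathbb R^{N\times N}$-valued measure, such that $\mathcal HQ=\nabla^2Q$ for every polynomial $Q$ of degree at most two. The rule *has $M$ points* if
$$
\mathcal Hf=\sum_{x\in S}W(x)f(x),\qquad |S|=M.
$$
It *preserves convexity on $\mathcal F_\kappa$* if $\mathcal HJ\succeq0$ for all $J\in\mathcal F_\kappa$. The least number of points of such a rule is $M^*(N,\kappa)$.

There is no restriction on the positions of the points or on the sizes of the weights. The *amplification* of a rule is
$$
A(\mathcal H):=\sup\{|v^T(\mathcal Hf)v|:\ \|v\|=1,\ [f]\le1\}.
$$
By mollification, the supremum may be restricted to smooth $f$. The choice $f=\|x\|^2/2$ shows that $A\ge1$.

**Lemma 2.1** *A rule preserves convexity on $\mathcal F_\kappa$ if and only if $A\le1/\varepsilon$, that is, if and only if $\kappa\le\kappa^*:=(A+1)/(A-1)\in(1,\infty]$. If $A<1/\varepsilon$, then $\mathcal HJ$ is positive definite uniformly over $\mathcal F_\kappa$.*

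*Proof* The members of $\mathcal F_\kappa$ are the functions $\frac{\kappa+1}2(\frac12\|x\|^2+\varepsilon f)$ with $f\in C^2$ and $[f]\le1$. Hence the infimum of $v^T(\mathcal HJ)v$ over $J\in\mathcal F_\kappa$ and unit $v$ is $\frac{\kappa+1}2(1-\varepsilon A)$. □

Our examples are built by interpolation. A *jet* on a set $S$ is a pair $\mathbf f=(u,G)$, with $u:S\to\mathbb R$ and $G:S\to\mathbb R^N$. For distinct $x,y\in S$, define $D_{xy}\mathbf f:=(\alpha,\beta)\in\mathbb R^{1+N}$ by
$$
\alpha:=4\,\frac{u(y)-u(x)-\frac12(G(x)+G(y))^T(y-x)}{\|y-x\|^2},\qquad \beta:=\frac{G(y)-G(x)}{\|y-x\|}.
$$

**Proposition 2.1** (Wells [20]; see also Le Gruyer [21]) *Let $S\subset\mathbb R^N$ be closed and $\Lambda>0$. There exists $F\in C^1(\mathbb R^N)$ with $[F]\le\Lambda$ and $(F,\nabla F)=(u,G)$ on $S$ if and only if, for all distinct $x,y\in S$,*
$$
|\alpha|\le\Lambda-\|\beta\|^2/\Lambda.
\tag{2}
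$$

For finite $S$, put $\|\mathbf f\|_S:=\max_{x\ne y}\|D_{xy}\mathbf f\|$. Condition (2) implies $\|\mathbf f\|_S\le\Lambda$. Conversely, it holds whenever $\Lambda\ge2\|\mathbf f\|_S$. A rule with point set $S$ acts on a jet through its values $u$, and therefore
$$
|w^T(\mathcal H\mathbf f)w|\le2A\,\|w\|^2\,\|\mathbf f\|_S\qquad\text{for all }w\in\mathbb R^N.
\tag{3}
$$

## 3 The Estimators

Both estimators below use three simulations, through the second difference
$$
\hat J(\theta,d):=J(\theta+d)+J(\theta-d)-2J(\theta).
$$

### 3.1 Estimator 1

This is the estimator of [6].

**Assumption 3.1** *The $2N$ components of $\Delta$ and $\hat\Delta$ are independent and identically distributed, symmetric, bounded, and bounded away from zero.*

Such a law satisfies [6, Assumption 3.2]. For $\delta_1,\delta_2>0$, the estimate is
$$
\hat H_{ij}=\frac{\hat J(\theta,\delta_1\Delta+\delta_2\hat\Delta)}{2\delta_1\delta_2\Delta_i\hat\Delta_j}.
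\tag{4}
$$
The factor 2 is absent from [6, (9)]. It makes the estimate unbiased on quadratics and does not affect definiteness.

Exchanging $\delta_1$ and $\delta_2$ only transposes the mean, so we assume $\rho:=\delta_2/\delta_1\le1$. After rescaling, symmetry of the law gives the mean
$$
(\mathcal Hf)_{ij}=E\left[\frac{f(\Delta+\rho\hat\Delta)}{\rho\,\Delta_i\hat\Delta_j}\right].
\tag{5}
$$
Among monomials of degree at most two in $(\Delta,\hat\Delta)$, only $\Delta_i\hat\Delta_j$ contributes to this expectation. Thus (5) is a rule.

**Remark 3.1** Under Assumption 3.1, the mean of the four-simulation estimator of [4] is the symmetric part of (5). Our results on (5) therefore apply to it as well.

### 3.2 Estimator 2

Fix integers $1\le m\le N$ and $q\ge1$, and a number $h>0$. Partition the coordinates into $\lceil N/m\rceil$ blocks of size at most $m$.

**Step 1** Draw indices $i,j$ uniformly from $\{1,\dots,N\}$ and fair signs $\sigma,\hat\sigma$, all independently.

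**Step 2** For each coordinate $l\ne i$ in the block of $i$, draw $U_l$ independently and uniformly from the midpoints of the $q$ equal subintervals of $[-1,1]$. Set all other components of $U$ to zero.

**Step 3** With $X=U+\sigma e_i+h\hat\sigma e_j$, where the $e_i$ are the coordinate vectors, return
$$
\hat H=\frac{N^2\sigma\hat\sigma}{2h\delta^2}\,\hat J(\theta,\delta X)\,e_ie_j^T.
$$

After rescaling, the mean is $(\mathcal Hf)_{ij}=\mathcal G_i(\partial_j^hf)$, where
$$
\partial_j^hf:=\frac{f(\cdot+he_j)-f(\cdot-he_j)}{2h},\qquad 
\mathcal G_i\phi:=\tfrac12E[\phi(U+e_i)-\phi(U-e_i)\mid i].
\tag{6}
$$
Here $\partial_j^h$ is exact on quadratics and $\mathcal G_i$ is exact on affine functions. So the mean is a rule, with at most $4N^2q^{m-1}$ points. Within a block, $\mathcal G$ is a discretization of the classical gradient of a Steklov average [22].

**Remark 3.2** The number of points measures randomness. Suppose the points and weights of an $s$-simulation estimator are a fixed function of $b$ random bits. Then its mean has at most $s2^b$ points. Likewise, the average over a deterministic cycle of length $P$ has at most $sP$ points.

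Conversely, take a rule with $M$ points and let $b=\lceil\log_2M\rceil$. Pad its point set to size $2^b$ using zero weights, and draw $x$ uniformly from it. The three-simulation estimate $2^{b-1}W(x)(f(x)+f(-x)-2f(0))$ has mean $\mathcal H(\frac12(f(\cdot)+f(-\,\cdot)))$, because $\sum_xW(x)=0$. This is a rule with amplification at most $A(\mathcal H)$.

## 4 Analysis

### 4.1 Estimator 1 with Bernoulli Perturbations

In this subsection, the components of $\Delta$ and $\hat\Delta$ are fair signs, and $X:=\Delta+\rho\hat\Delta$. Write $A_N(\rho)$ for the amplification of (5). Then
$$
v^T(\mathcal Hf)v=\rho^{-1}E\big[f(X)\,(v^T\Delta)(v^T\hat\Delta)\big].
\tag{7}
$$

**Lemma 4.1** *If $\phi:\{-1,1\}^N\to\mathbb R$ is 1-Lipschitz for the Euclidean norm and $\|v\|=1$, then $|E[\phi(\Delta)\,v^T\Delta]|\le N^{1/4}$.*

*Proof* Let $d$ be the Hamming distance, let $\lambda=N^{-1/4}$, and put $\psi(x):=\min_y(\phi(y)+\lambda d(x,y))$. Since $\|x-y\|=2\sqrt{d(x,y)}$,
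$$
0\le\phi-\psi\le\sup_{s\ge0}(2\sqrt s-\lambda s)=1/\lambda.
$$
As $v^T\Delta$ has mean zero and variance one, $|E[(\phi-\psi)v^T\Delta]|\le1/(2\lambda)$. One sign change alters $\psi$ by at most $\lambda$. Hence $|E[\psi\Delta_i]|\le\lambda/2$ and $|E[\psi\,v^T\Delta]|\le\lambda\sqrt N/2$. Add the two bounds. □

**Proposition 4.1** *We have $A_N(\rho)\le N^{1/4}+\rho\sqrt N/2$ and $A_N(1)\le\sqrt{N/(4\pi)}+N^{1/4}+1$.*

*Proof* Let $[f]\le1$ and $\|v\|=1$. Let $X^{j\pm}$ be $X$ with $\hat\Delta_j$ set to $\pm1$. By (2),
$$
\frac{f(X^{j+})-f(X^{j-})}{2\rho}=\frac{\partial_jf(X^{j+})+\partial_jf(X^{j-})}2+\xi_j,\qquad|\xi_j|\le\frac\rho2.
$$
Substitution in (7) gives
$$
v^T(\mathcal Hf)v=E\big[(v^T\Delta)\,v^T\nabla f(X)\big]+\sum_jv_jE\big[(v^T\Delta)\xi_j\big].
\tag{8}
$$
Lemma 4.1, applied conditionally on $\hat\Delta$, bounds the first term in absolute value by $N^{1/4}$. The sum is bounded by $\rho\|v\|_1/2\le\rho\sqrt N/2$. This proves the first claim.

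Now let $\rho=1$. Then $\xi_j$ is a function of $\Delta_j$ and $(X_i)_{i\ne j}$. Given these variables, $v^T\Delta$ has mean $v_j\Delta_j+\frac12\sum_{i\ne j}v_iX_i$, which is within $|v_j|$ of $\frac12v^TX$. So the sum in (8) is at most
$$
\tfrac14\|v\|_1E|v^TX|+\tfrac12
\tag{9}
$$
in absolute value.

Put $\mu:=\max_i|v_i|$, so that $\sum_iv_i^4\le\mu^2$. From $e^{s^2}\ge1+s^2$ and $\cos^2s\ge1-s^2$, we get $\cos^2s\ge e^{-s^2}\max(1-s^4,0)$. Therefore $\prod_i\cos^2(v_is)\ge e^{-s^2}(1-\mu^2s^4)$, and
$$
E|v^TX|=\frac2\pi\int_0^\infty\frac{1-\prod_i\cos^2(v_is)}{s^2}\,ds\le\frac2{\sqrt\pi}\Big(1+\frac{\mu^2}4\Big).
$$
Also $\|v\|_1\le\mu+\sqrt{N(1-\mu^2)}$ and $\sqrt{1-\mu^2}\,(1+\mu^2/4)\le1$. Thus (9) is at most
$$
\frac{\sqrt N+5/4}{2\sqrt\pi}+\frac12\le\sqrt{\frac N{4\pi}}+1.\qquad\square
$$

For the lower bounds, let $T:=\sum_i\Delta_i$, $\hat T:=\sum_i\hat\Delta_i$ and $v_0:=(1,\dots,1)^T/\sqrt N$. By Wallis's inequality,
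$$
a_N:=\frac N2\binom{2N-2}{N-1}4^{-(N-1)}\ge\frac{N}{2\sqrt{\pi(N-1/2)}}\ge\sqrt{\frac N{4\pi}}.
\tag{10}
$$

**Proposition 4.2** *We have $A_N(\rho)\ge\rho a_N$ and $A_N(\rho)\ge cN^{1/4}$.*

*Proof* On the range of $X$, consider the jet
$$
u=\tfrac12\rho^2|T+\hat T|,\qquad G=0.
\tag{11}
$$
It is well defined because $X_i$ determines $\Delta_i+\hat\Delta_i$. If $\Delta_i+\hat\Delta_i$ changes by 2 or 4, then $X_i$ changes by at least $2\rho$ or $4\rho$, respectively. Hence $|u(x)-u(y)|\le\frac14\|x-y\|^2$, and Proposition 2.1 gives an extension $f$ with $[f]\le1$.

Let $V$ be the sum of the $2N-2$ signs other than $\Delta_i$ and $\hat\Delta_j$. As $V$ is even,
$$
(\mathcal Hf)_{ij}=\frac\rho8E\big[|V+2|+|V-2|-2|V|\big]=\frac\rho2P(V=0).
$$
Thus $\mathcal Hf=\rho a_Nv_0v_0^T$, which proves the first claim.

By the first claim and $A_N\ge1$, it suffices to prove the second when $N\ge16$ and $\rho\le N^{-1/4}\le\frac12$. Then $X$ determines $(\Delta,\hat\Delta)$. Set
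$$
\phi=\operatorname{sgn}(T)\sqrt{|T|},\qquad w=\rho\,v_0^T\hat\Delta,\qquad u=\phi w,\qquad G=\phi v_0.
$$
Take two points $x,x'$ with $|w|,|w'|\le1$, and let $d$ be the Hamming distance between $\Delta$ and $\Delta'$. Then $\|x-x'\|^2\ge d$ and $|\phi-\phi'|\le2\sqrt d$, so $\|\beta\|\le2$. The numerator of the fraction defining $\alpha$ equals
$$
\tfrac12(\phi'-\phi)(w+w')-\tfrac12(\phi+\phi')\,v_0^T(\Delta'-\Delta).
$$
Since $|\phi|\le\sqrt N$, its absolute value is at most $2\sqrt d+2d\le4d$. So $|\alpha|\le16$, and the jet restricted to the nonempty set $\{|w|\le1\}$ has an extension $F$ with $[F]\le17$.

The range of $X$ has diameter at most $4\sqrt N$, so Taylor's formula gives $|F-u|\le CN$ there. By Hoeffding's inequality, $P(|w|>1)\le2e^{-1/(2\rho^2)}$. Hence (7) gives
$$
17A_N(\rho)\ge\frac{E|T|^{3/2}}{\sqrt N}-CN^2\rho^{-1}e^{-1/(2\rho^2)}\ge cN^{1/4}-C.
$$
The last step uses $E|T|\ge\sqrt{N/3}$ and $N\le\rho^{-4}$. Together with $A_N\ge1$, this proves the claim. □

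**Theorem 4.1** *With symmetric Bernoulli perturbations, $A_N(\rho)\asymp N^{1/4}+\rho\sqrt N$ uniformly in $0<\rho\le1$. Moreover,*
$$
\sqrt{\frac N{4\pi}}\le A_N(1)\le\sqrt{\frac N{4\pi}}+N^{1/4}+1.
$$
*Consequently, as $N\to\infty$, the threshold of Estimator 1 with $\delta_1=\delta_2$ is*
$$
\kappa^*=1+4\sqrt{\pi/N}+O(N^{-3/4}),
$$
*and its supremum over all $\delta_1,\delta_2$ is $1+\Theta(N^{-1/4})$.*

*Proof* Combine Propositions 4.1 and 4.2 with (10) and Lemma 2.1. □

### 4.2 Lower Bounds for All Rules

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. We use two standard facts.

* *Concentration* [23, Theorem 5.6]. If $Y$ is an $R$-Lipschitz function of $g$, then $P(|Y-EY|>Rs)\le2e^{-s^2/2}$ for $s>0$.
* *Hypercontractivity* [24, Chap. 5]. If $Y$ is a polynomial in $g$ of degree at most two and $p\ge2$, then $\|Y\|_{L^p}\le(p-1)\|Y\|_{L^2}$. By the triangle inequality in $L^{p/2}$, the same bound holds for the Euclidean norm of a vector of such polynomials.

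**Lemma 4.2** *There is an absolute constant $\ell_0\ge3$ with the following property. Let $\ell\ge\ell_0$ and $t:=\sqrt{\ell/\log\ell}$, and let $S\subset\mathbb R^N$ have at most $e^\ell$ points. Then there is a subset $S_g\subset S$, depending measurably on $g$, such that $P(x\notin S_g)\le\ell^{-4}$ for every $x\in S$, and*
$$
|g^T(x-y)|\le92\,t\,\|x-y\|\qquad\text{for all }x,y\in S_g.
$$

*Proof* We take $\ell_0$ large enough for the numerical inequalities below. Write $B(x,R):=\{z\in S:\|z-x\|\le R\}$. For each $x\in S$, list the points of $S$ by nondecreasing distance from $x$. Call the distances to the points in positions $2,4,8,\dots$ the *doubling radii* of $x$. There are at most $2\ell$ of them.

For $1\le m\le|B(x,R)|$, define
$$
Y(x,R,m):=\max_{K\subset B(x,R),\ |K|=m}\ \frac1m\sum_{z\in K}g^T(z-x),\qquad\bar Y:=EY.
$$
This is an $R$-Lipschitz function of $g$. For $\lambda>0$, convexity gives $e^{\lambda Y}\le m^{-1}\sum_{z\in B(x,R)}e^{\lambda g^T(z-x)}$. Taking expectations, applying Jensen's inequality and optimizing $\lambda$ gives the upper bound in
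$$
0\le\bar Y(x,R,m)\le R\sqrt{2\log(|B(x,R)|/m)}.
\tag{12}
$$
The lower bound follows by fixing one set $K$.

*Definition of $S_g$.* Call $z$ *bad for $x$* if $|g^T(z-x)|>t\|z-x\|$. Put $x$ in $S_g$ when both of the following conditions hold.

(i) In every initial segment of the list of $x$, at most a quarter of the points are bad for $x$.

(ii) We have $|Y(x,R,m)-\bar Y(x,R,m)|\le\ell^{1/8}R$ whenever $R$ is a doubling radius of $x$ times a positive integer at most $\ell^{1/4}$, and $m\in\{1,2,4,\dots\}$ is at most $|B(x,R)|$.

For (i), it suffices that at most an eighth of the points be bad in each segment whose length is $|S|$ or a power of two. There are at most $2\ell$ such segments, and each point is bad with probability at most $2e^{-t^2/2}$. Condition (ii) involves at most $4\ell^{9/4}$ pairs $(R,m)$. Markov's inequality and concentration therefore give
$$
P(x\notin S_g)\le32\,\ell e^{-t^2/2}+8\,\ell^{9/4}e^{-\ell^{1/4}/2}\le\ell^{-4}.
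$$

Now let $x,y\in S_g$ be distinct, and put $r:=\|x-y\|$.

*Case 1: $|B(x,3r)|\le2|B(x,r)|$, or the same holds at $y$.* By symmetry, assume that it holds at $x$. We have $B(x,r)\subset B(y,2r)\subset B(x,3r)$. By (i), at most a quarter of the points of $B(x,r)$ are bad for $x$, and at most half are bad for $y$. Some $z\in B(x,r)$ is therefore bad for neither, and
$$
|g^T(x-y)|\le t\|z-x\|+t\|z-y\|\le3tr.
$$

*Case 2: the ball more than doubles at both points.* Then $x$ and $y$ have doubling radii $r_x,r_y\in(r,3r]$. Put $s:=5r_x$, so that $5r<s\le15r$. Let $n$ be the largest integer with $15\cdot2^n\le\ell^{1/4}$. Then $n\ge\frac14\log\ell$.

Since $|S|\le e^\ell$, one of the radii $R_0\in\{s,2s,\dots,2^{n-1}s\}$ satisfies
$$
|B(x,2R_0)|\le e^{\ell/n}|B(x,R_0)|\le e^{4t^2}|B(x,R_0)|.
$$
Let $m$ be the largest power of two not exceeding $|B(x,R_0)|$. By (12),
$$
\bar Y(x,2R_0,m)-\bar Y(x,R_0,m)\le2R_0\sqrt{8t^2+2\log2}\le6tR_0.
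$$
The interval $[R_0,2R_0]$ consists of $R_0/s$ steps of length $s$. So one step $[R,R+s]$ satisfies
$$
\bar Y(x,R+s,m)-\bar Y(x,R,m)\le6ts\le90tr.
\tag{13}
$$

Let $R'$ be the least multiple of $r_y$ that is at least $R+r$. Then $R'\le R+4r$, and hence $B(x,R)\subset B(y,R')\subset B(x,R+s)$. For every value of $g$, these inclusions give
$$
g^Tx+Y(x,R,m)\le g^Ty+Y(y,R',m)\le g^Tx+Y(x,R+s,m).
\tag{14}
$$
The choices of $R,R',m$ depend on $S,x,y$ only. We may thus take expectations in the second inequality, which yields $\bar Y(y,R',m)\le\bar Y(x,R+s,m)$.

Both $R$ and $R'$ are at most $2^ns\le\ell^{1/4}r$. They are multiples of $r_x$ and $r_y$, respectively, so (ii) applies at both points. The first inequality in (14), together with (ii) and (13), now gives
$$
g^T(x-y)\le Y(y,R',m)-Y(x,R,m)\le90tr+2\ell^{3/8}r\le92tr.
$$
Exchanging $x$ and $y$ completes the proof. □

A rule may put very large weights on the deleted points, so they cannot simply be ignored. The next proof handles them by projecting the interpolation error onto polynomials of degree at most two in $g$.

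**Theorem 4.2** *Every rule with $M$ points satisfies*
$$
A\ge c\,\sqrt{\frac{N\log\ell}{\ell}}\qquad\text{for all }\ell\ge\max(\log M,\ell_0).
$$

*Proof* Let $S$ be the point set, and let $t$ and $S_g$ be as in Lemma 4.2. Let $\mathbf Q_g$ be the jet of $\frac12(g^Tx)^2$ on $S$. Then
$$
\mathcal H\mathbf Q_g=gg^T,\qquad D_{xy}\mathbf Q_g=\Big(0,\ g\,\frac{g^T(y-x)}{\|y-x\|}\Big).
$$
On $S_g$, this jet satisfies (2) with $\Lambda=92t\|g\|$. By Proposition 2.1, there is a jet $\mathbf f_g$ on $S$ that agrees with $\mathbf Q_g$ on $S_g$ and satisfies
$$
\|\mathbf f_g\|_S\le92t\|g\|.
\tag{15}
$$
The jets with these properties form a closed convex set, and we choose the one of least Euclidean norm. It is measurable in $g$. By Taylor's formula, it grows at most quadratically in $\|g\|$.

Put $\mathbf b_g:=\mathbf Q_g-\mathbf f_g$. For fixed $x\ne y$, the vector $D_{xy}\mathbf b_g$ has $L^4$ norm at most $Ct\sqrt N$. It vanishes when $x,y\in S_g$, and this event fails with probability at most $2\ell^{-4}$. By Hölder's inequality,
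$$
\|D_{xy}\mathbf b_g\|_{L^2}\le Ct\sqrt N/\ell.
\tag{16}
$$

Let $\tilde{\mathbf b}_g$ be the componentwise $L^2$ projection of $\mathbf b_g$ onto polynomials in $g$ of degree at most two. The projection commutes with the linear map $D_{xy}$, so (16) also holds for $\tilde{\mathbf b}_g$. Hypercontractivity with $p=\ell$ gives
$$
\big(E\|\tilde{\mathbf b}_g\|_S^2\big)^{1/2}\le\Big(\sum_{x\ne y}E\|D_{xy}\tilde{\mathbf b}_g\|^\ell\Big)^{1/\ell}\le M^{2/\ell}\,\ell\,\frac{Ct\sqrt N}\ell\le Ct\sqrt N.
\tag{17}
$$

Each weight $g^TW(x)g$ is itself a polynomial of degree at most two. Hence
$$
E[g^T(\mathcal H\mathbf b_g)g]=E[g^T(\mathcal H\tilde{\mathbf b}_g)g].
$$
Using (3), (15), (17) and the Cauchy–Schwarz inequality, we conclude that
$$
\begin{aligned}
N^2\le E\|g\|^4&=E\big[g^T\mathcal H(\mathbf f_g+\tilde{\mathbf b}_g)\,g\big]\\
&\le2A\,E\big[\|g\|^2(\|\mathbf f_g\|_S+\|\tilde{\mathbf b}_g\|_S)\big]\le CAtN^{3/2}.
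\end{aligned}
$$
Thus $A\ge c\sqrt N/t$. □

**Corollary 4.1** *Fix $K>1$. As $N\to\infty$, every rule with at most $K^N$ points has $\kappa^*\le1+O(1/\sqrt{\log N})$, with a constant that depends only on $K$.*

*Proof* Take $\ell=N\log K$ in Theorem 4.2 and apply Lemma 2.1. □

A separate argument gives the dependence on large $\kappa$.

**Proposition 4.3** *A rule with $M$ points that preserves convexity on $\mathcal F_\kappa$ has $M\ge((\kappa+1)/16)^{(N-1)/4}$.*

*Proof* Consider the symmetric set of at most $M^2$ directions $(x-y)/\|x-y\|$, with $x\ne y$ in $S$. Let $v$ be a unit vector at the greatest distance, say $s$, from this set. The balls of radius $2s$ about these directions cover the shell $1\le\|z\|\le1+s$. Comparing volumes,
$$
M^2(2s)^N\ge(1+s)^N-1\ge2s,\qquad\text{so}\qquad 2s\ge M^{-2/(N-1)}.
$$

We have $|v^T(x-y)|\le\gamma\|x-y\|$ on $S$, where $\gamma:=1-s^2/2$. The jet of $\frac12(v^Tx)^2$ therefore satisfies (2) for every $\Lambda>\gamma$. Its image under the rule is $vv^T$, so $1\le A\gamma$. Lemma 2.1 then gives $\gamma\ge\varepsilon$, that is, $s^2\le4/(\kappa+1)$. Combine the two bounds on $s$. □

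### 4.3 Estimators That Attain the Lower Bound

**Lemma 4.3** *The mean of Estimator 2 satisfies $A\le\sqrt{\lceil N/m\rceil}\,(1+m/q)+Nh/2$.*

*Proof* Let $\phi$ be smooth and 1-Lipschitz. Suppose first that the random components of $U$ are uniform on $[-1,1]$. Then $\mathcal G_i\phi$ is the average of $\partial_i\phi$ over the cube belonging to the block of $i$. So each block of the vector $\mathcal G\phi$ has norm at most one.

Rounding to midpoints moves $U$, and hence each $\mathcal G_i\phi$, by at most $\sqrt m/q$. For the discrete law, it follows that
$$
\|\mathcal G\phi\|\le\sqrt{\lceil N/m\rceil}\,(1+m/q).
$$

Now let $f$ be smooth with $[f]\le1$, and let $\|v\|=1$. Since $|\partial_j^hf-\partial_jf|\le h/2$, formula (6) shows that $v^T(\mathcal Hf)v$ is within $Nh/2$ of $v^T\mathcal G(v^T\nabla f)$. The function $v^T\nabla f$ is 1-Lipschitz, and the claim follows. □

**Theorem 4.3** *For all $N\ge2$ and $\kappa>1$, with $k=N((\kappa-1)/(\kappa+1))^2$,*
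$$
\log M^*(N,\kappa)\asymp\log N+k\log(2+k\kappa).
$$
*In particular, $\log M^*(N,\kappa)\asymp N\log(N\kappa)$ for $\kappa\ge2$. Estimator 2 attains this order, with a mean that is positive definite on $\mathcal F_\kappa$.*

*Proof* For the upper bound, we make $A<1/\varepsilon$ in Lemma 4.3 by taking $h$ small and choosing $m,q$ as follows.

* If $\kappa\ge2$, take $m=N$ and $q=\lceil N\kappa\rceil$. Then $1+m/q\le1+1/\kappa<1/\varepsilon$. In this case $N\le9k$.
* If $\kappa<2$, take $m=q=\lceil9k\rceil\le N$. Then $\lceil N/m\rceil\le2/(9\varepsilon^2)$, so the first term in Lemma 4.3 is at most $2\sqrt2/(3\varepsilon)<1/\varepsilon$.

In both cases, $\log(4N^2q^{m-1})\le C(\log N+k\log(2+k\kappa))$.

For the lower bound, let a rule with $M$ points preserve convexity on $\mathcal F_\kappa$. It annihilates constants and its range contains all symmetric matrices. So $M\ge1+N(N+1)/2$, and in particular $\log M\ge\log N$.

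Next put $\ell:=\max(\log M,\ell_0)\le C\log M$. Theorem 4.2 and $A\le1/\varepsilon$ give $\ell\ge ck\log\ell$. This implies $\log\ell\ge\max(1,\log(ck))$, and hence
$$
\log M\ge ck\log(2+k).
\tag{18}
$$
If $\kappa\ge256$, Proposition 4.3 gives $\log M\ge(N/16)\log\kappa\ge(k/16)\log\kappa$. If $\kappa<256$, then (18) already gives $\log M\ge ck\log\kappa$. Since $\log(2+k\kappa)\le\log(2+k)+\log\kappa$, the proof is complete. □

**Remark 4.1** Fix $\kappa>1$. In the sense of Remark 3.2, a three-simulation estimator needs $\Theta(N\log N)$ random bits per update to preserve convexity on $\mathcal F_\kappa$, and this many suffice. Bernoulli perturbations use $2N$ bits. They achieve only $k=O(1)$ when $\delta_1=\delta_2$, which Estimator 2 matches with $O(N^2)$ points.

Finally, we show that Estimator 1 can be repaired by changing its perturbation law alone. The proof uses the fact that the sum $\Delta+\hat\Delta$ fills the gap around zero in the law of each summand.

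**Lemma 4.4** *Let $R\ge7$ and $Z:=2\log R$. Let the perturbations have density $p(x)=1/(Z|x|)$ on $1\le|x|\le R$. Then, in every dimension, the rule (5) with $\rho=1$ has $A\le1+48/\log R$.*

*Proof* Define
$$
\tau(x):=\int_{|x|}^\infty\frac{p(y)}y\,dy=\frac1Z\Big(\frac1{\max(|x|,1)}-\frac1R\Big)\mathbf 1_{\{|x|\le R\}}.
$$
Integration by parts gives
$$
E[\phi(\Delta_1)/\Delta_1]=\int\phi'\tau\qquad\text{for }\phi\in C^1(\mathbb R).
\tag{19}
$$
In particular, $\tau$ is a probability density. With $\chi:=\mathbf 1_{[-1,1]}$, we have $\tau\le p+\chi/Z$, and so $\eta:=\|\tau-p\|_{L^1}\le4/Z$.

We claim that $\tau*p\le10\,p*p$. By symmetry, consider $x\ge0$. Since $p\ge1/(3Z)$ on $1\le|y|\le3$,
$$
(p*p)(x)\ge\frac1{3Z}\Big(\int_{x-3}^{x-1}p+\int_{x+1}^{x+3}p\Big).
$$
If $x\ge4$, the first integral is at least $(\chi*p)(x)$, because $p$ is nonincreasing on $[1,\infty)$. If $x\le4$, the second is at least $\frac13(\chi*p)(x)$, because $p(y)\le3p(y+2)$ on $[-1,5]$. Hence $\chi*p\le9Z\,p*p$, which proves the claim.

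Let $X=\Delta+\hat\Delta$ and $\omega_i:=(\tau*p)(X_i)/(p*p)(X_i)$. Then $0\le\omega_i\le10$ and $E|\omega_i-1|\le\eta$, so $E|\omega_i^2-1|\le11\eta$. Let $f$ be smooth with $[f]\le1$. Applying (19) to $\Delta_i$ and to $\hat\Delta_j$ gives
$$
(\mathcal Hf)_{ij}=E[\omega_i\omega_j\,\partial_{ij}f(X)]\qquad(i\ne j).
$$

For $i=j$, we obtain instead the mean of $\partial_{ii}f$ when the $i$th coordinate has density $\tau*\tau$. This is within $2\eta$ of $E[\partial_{ii}f(X)]$, and hence within $13\eta$ of $E[\omega_i^2\partial_{ii}f(X)]$. For unit $v$, we conclude that
$$
|v^T(\mathcal Hf)v|\le E\sum_iv_i^2\omega_i^2+13\eta\le1+24\eta\le1+\frac{48}{\log R}.\qquad\square
$$

**Theorem 4.4** *For every $\kappa>1$, there is a constant $C_\kappa$ with the following property. In every dimension $N$, there is a finitely supported law satisfying Assumption 3.1 for which the mean of Estimator 1, with $\delta_1=\delta_2$, is positive definite on $\mathcal F_\kappa$ and has at most $(C_\kappa N^2)^N$ points.*

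*Proof* Take $R=\lceil e^{48\kappa}\rceil$ in Lemma 4.4, so that $A\le1+1/\kappa$. Round each perturbation to the nearest multiple of $1/q$, where $q:=\lceil4\kappa R^2N^2\rceil$. The rounded law is symmetric and is supported in $1\le|x|\le R$.

Let $[f]\le1$. Both rules annihilate affine functions, so we may assume that $f(0)=0$ and $\nabla f(0)=0$. Then $|f|\le2R^2N$ and $\|\nabla f\|\le2R\sqrt N$ on $[-2R,2R]^N$.

Rounding moves $\Delta+\hat\Delta$ by at most $\sqrt N/q$, and $1/(\Delta_i\hat\Delta_j)$ by at most $1/q$. Each entry of (5) therefore changes by at most $4R^2N/q$. The rounded rule thus has
$$
A\le1+\frac1\kappa+\frac{4R^2N^2}q\le1+\frac2\kappa<\frac1\varepsilon.
$$
It has at most $(4Rq+1)^N$ points, and Lemma 2.1 applies. □

## 5 An Example

We return to Bernoulli perturbations with $\delta_1=\delta_2=\delta$, as in the experiments of [6]. The loss of convexity is visible in moderate dimensions. For $N=50$, inequality (10) gives $a_N>2$, so the mean fails to be positive semidefinite for some cost in $\mathcal F_3$.

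The same construction can also inflate the curvature, and a projection that leaves positive definite matrices unchanged does not correct this. Let $\bar H(\theta)$ be the mean of (4). Let $\bar G(\theta)$ be the mean of the accompanying gradient estimate in [6], whose $i$th component is
$$
\frac{J(\theta+\delta\Delta+\delta\hat\Delta)-J(\theta-\delta\Delta-\delta\hat\Delta)}{2\delta\Delta_i}.
$$

**Proposition 5.1** *For every $N\ge2$ and $\delta>0$, there are smooth costs $J_+,J_-\in\mathcal F_2$ such that, for $\|\theta\|<\delta/8$,*
$$
J_\pm(\theta)=\tfrac34\|\theta\|^2,\qquad\bar G(\theta)=\nabla J_\pm(\theta),\qquad\bar H(\theta)=\tfrac32I\pm\tfrac14a_Nv_0v_0^T.
$$

*Proof* Take the jet (11) with $\rho=1$. Extend it as a constant to the closed ball of radius $1/4$ about each point of $\{-2,0,2\}^N$. The distance between two such balls is at least $3/4$ of the distance between their centres, so (2) holds with $\Lambda=2$.

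Extend this jet to $\mathbb R^N$ and mollify at radius $1/8$. The result is a smooth $f$ with $[f]\le2$ that retains the constant values on the balls of radius $1/8$. Put
$$
J_\pm(\theta):=\tfrac34\|\theta\|^2\pm\tfrac14\delta^2f(\theta/\delta).
$$
These costs lie in $\mathcal F_2$. The first identity holds because $u(0)=0$. The second holds because $u$ is even, so $f$ cancels from the gradient estimate. The third follows from the computation in Proposition 4.2. □

For $J_-$, the mean Hessian estimate at the minimizer has an eigenvalue of order $-\sqrt N$ when $N$ is large. For $J_+$, start the mean Newton equation $\dot\theta=-\bar H(\theta)^{-1}\bar G(\theta)$ at a small multiple of $v_0$. Its solution is
$$
\theta(t)=e^{-t/(1+a_N/6)}\,\theta(0).
$$
The exact Newton flow decays as $e^{-t}$. The estimated Hessian thus slows the flow by a factor of order $\sqrt N$, although the cost has condition number at most two and is quadratic near its minimizer.

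## 6 Conclusions

With Bernoulli perturbations, the balanced three-simulation Hessian estimator is guaranteed to preserve convexity only for condition numbers within order $N^{-1/2}$ of one. We determined how far this can be improved by any non-adaptive linear estimator that is unbiased on quadratics. Three simulations per update are enough for every condition number, but for $\kappa\ge2$ the perturbation must range over $(N\kappa)^{\Theta(N)}$ points.

Our results concern the mean. We have not optimized the variance of either construction, and the range of the law in Theorem 4.4 is far too large for practical use. It would be useful to find the least variance compatible with convexity preservation, and to see how much adaptive or nonlinear estimators can save.
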